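# How Many Questions Replace an Assortment? A Square-Root Law for Agentic Purchasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI shopping agent can serve a customer by showing many products, or by asking questions and then showing one. We determine the exchange rate between these two instruments in the solicit-then-suggest model of Cao and Hu (2026), assuming only that the prior has finite variance. With exact answers, $O(\sqrt k)$ questions and a single recommendation do at least as well as the best assortment of $k$ products, for every prior and in every dimension. No smaller order suffices. The guarantee has no approximation factor, holds for each customer separately, and survives when the customer answers only pairwise comparisons. We then find the rate for all $k$ and all dimensions $d$. When $d$ and $k/d$ are large, the number $m$ of questions needed is asymptotic to the solution of $k=d\,(1-m/d)^{-m/2}$ for an adaptive conversation, and of $k=(1-m/d)^{-m/2}$ for a fixed questionnaire. With noisy answers the same threshold marks a phase transition: the worst-case cost of giving up the assortment is infinite below it and $O(1/m)$ above it.

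## 1. Introduction

Conversational shopping agents promise to replace a long page of results with a short dialogue. Whether customers gain depends on how many questions it takes to make up for the choice they lose. Cao and Hu (2026) give a model in which this can be asked precisely. Under a Gaussian prior, they find that a few questions do the work of exponentially many products. For general priors, they show that the two instruments draw on one budget of variance, but they obtain no rate at which one can be traded for the other.

The general case matters because assortments are most useful when a market has distinct niches, which a Gaussian prior rules out. A customer who sees $k$ products picks out her niche at once, whereas the agent has to search for it. The obvious general bound is poor. The agent can identify the customer's favorite among $k$ products with $k-1$ questions, and in general cannot do so with certainty using fewer.

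We show that matching the customer's favorite is quadratically easier than identifying it. The result has the form of the theorem of Bulow and Klemperer (1996): a simple mechanism with some extra resources fully matches an optimized one.

**Model.** A customer has an ideal point in $\mathbb R^d$ and loses its squared distance from the product she takes. A question measures the ideal point along a direction chosen by the agent. The *replacement number* $M(k,d)$ is the least number of exactly answered questions with which one recommendation matches the best $k$-product assortment under every prior.

**Results.** We first prove the square-root law
$$\sqrt{k/2}-1\;\le\;\max_d M(k,d)\;\le\;(2+\sqrt2)\sqrt k+2\lceil\log_2k\rceil .$$
The policy is a tournament in which each pair of products is merged into a new product. One batch of random questions serves all the pairs in a round.

We next determine $M(k,d)$ up to absolute constants for all $k$ and $d$, and up to a factor $1+o(1)$ when $d$ and $k/d$ are large. We do the same for fixed questionnaires. A key step is that the worst-case ratio between the loss from $m$ questions and the loss from $k$ products is asymptotically $(1-m/d)\,k^{2/m}$ when $m$ and $\log k$ are proportional to $d$.

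Finally, we relax the assumption of exact answers. Response noise does not move the threshold at which the cost of dropping the assortment becomes bounded. Pairwise comparisons, which carry one bit each, obey the square-root law as well.

## 2. Literature Review

Three lines of research bear on our results.

**Agentic purchasing and preference elicitation.** The model and the question of substitution are due to Cao and Hu (2026). Dong, Jhunjhunwala, and Kanoria (2026) balance the precision of one customer message against the size of a recommendation set, under a uniform prior on the sphere. Jamieson and Nowak (2011) and Massimino and Davenport (2021) use comparisons to learn a ranking or an ideal point. Our benchmark is instead the optimal assortment, and our prior is arbitrary.

**Compressed sensing and quantization.** An optimal assortment is an optimal $k$-means quantizer. That a linear projection of dimension about $k$ matches its cost is classical (Drineas et al. 2004). Of order $\log k$ random measurements recover a signal up to a constant multiple of the accuracy of a $k$-point code (Jalali and Maleki 2016, Jalal et al. 2021). A constant factor does not answer our question, because in high dimension the whole benefit of an assortment can be a small fraction of the loss.

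The closest technical work is Price and Woodruff (2011). They show that nonadaptive $(1+\varepsilon)$-approximate recovery of $s$-sparse vectors takes $\Theta(\varepsilon^{-1}s\log(d/s))$ measurements for $\varepsilon>\sqrt{s\log d/d}$. The endpoint of this range foreshadows the order of our questionnaire bound. We use their type of hard instance, a codeword plus white noise. We also use their idea of paying for estimation error by recovering part of the residual. Arias-Castro, Candès, and Davenport (2013) prove adaptive lower bounds for sparse vectors, and our lower bound for noisy answers is a one-sparse version of theirs. To our knowledge, the replacement number for arbitrary assortments has not been determined before, for either real-valued answers or comparisons.

**Aggregation and elimination.** Blending candidates can be more accurate than selecting among them (Tsybakov 2003). One of our lemmas is a damped form of the progressive mixture rule (Catoni 2004), with a quadratic offset as in Dai, Rigollet, and Zhang (2012). We combine it with shrinkage in the spirit of George (1986). Our halving schedules resemble median elimination (Even-Dar, Mannor, and Mansour 2006). The lower bounds adapt the change-of-measure argument of Auer et al. (2002) and channel resolvability (Han and Verdú 1993). The comparison policy uses the lifting device of Knudson, Saab, and Ward (2016).

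## 3. Model

**Customer and agent.** The ideal point $\theta\in\mathbb R^d$ has a prior $P$ with finite second moment. In round $t$ the agent chooses a unit vector $y_t$, using earlier answers and private randomness. It observes $\langle y_t,\theta\rangle+\epsilon_t$, where the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables. After at most $m$ rounds it offers a set $S\subset\mathbb R^d$ of at most $k$ products, and the loss is $\operatorname{dist}^2(\theta,S)$. This is the model of Cao and Hu (2026), without their factor $1/2$.

Let $\mathcal L_P^\sigma(m,k)$ be the infimum of the expected loss. The loss of the best assortment offered without questions is $\mathcal D_k(P)=\mathcal L_P^\sigma(0,k)$.

**Question formats.** A *questionnaire* is a policy whose directions are all chosen before any answer is seen. A *comparison* shows two products and reveals whether the first is at least as close to $\theta$ as the second. Equivalently, it tests whether $\theta$ lies in a chosen closed halfspace.

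**The replacement number.** For $k\ge2$, define
$$M(k,d)=\min\{m:\ \mathcal L^0_P(m,1)\le \mathcal D_k(P)\text{ for every prior }P\text{ on }\mathbb R^d\}.$$
Define $M_{\rm fix}$ and $M_{\rm cmp}$ in the same way for questionnaires and for adaptive comparisons.

Our upper bounds establish a stronger property. A policy *replaces* an assortment $S$ if, knowing only $S$, it recommends a product $\hat x$ with
$$\mathbb E\|\hat x-\theta\|^2\le\operatorname{dist}^2(\theta,S)\qquad\text{for every }\theta\in\mathbb R^d .$$
The expectation is over the agent's randomness alone, so no customer type is worse off.

## 4. Analysis

Answers are exact in this section. Logarithms are natural unless marked otherwise, and $\asymp$ denotes equality up to absolute constant factors. All proofs are in the Appendix.

### 4.1. The Square-Root Law

We start with a way to halve an assortment.

**Lemma 1 (Halving Without Loss).** *For any set $S$ of at most $n$ products, a questionnaire with at most $2+\sqrt{n-1}$ questions yields a set $S'$ of at most $\lceil n/2\rceil$ products such that $\mathbb E\operatorname{dist}^2(\theta,S')\le\operatorname{dist}^2(\theta,S)$ for every $\theta$.*

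The agent asks $m$ random questions within the affine hull of $S$ and pairs the products arbitrarily. On the line through each pair, it finds the point that best fits the answers. It then corrects that point in the $m$ measured directions.

Fitting raises the loss within the hull by a fraction of about $1/m$. Correcting lowers it by a fraction of at least about $m/n$, because the answers also describe how the customer differs from her favorite product. The two effects balance at $m\approx\sqrt n$.

**Theorem 1 (Square-Root Law).**

*(i) In any dimension, every assortment of $k$ products can be replaced using at most $(2+\sqrt2)\sqrt k+2\lceil\log_2k\rceil$ questions.*

*(ii) If $d\ge k$, then $M(k,d)\ge\sqrt{k/2}-1$.*

**Example 1 (Niche Tastes).** Suppose there are $k$ features. Each customer has an independent standard normal taste for every feature, plus a strong need of size $R$ for one feature chosen at random. Offering one product per need saves about $R^2$. An agent that asks $m$ questions saves $m$ by learning ordinary tastes, but needs about $k/R^2$ questions to locate the strong need. At $R^2\approx\sqrt k$, both routes take about $\sqrt k$ questions. This is the prior behind part (ii).

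### 4.2. The Exact Exchange Rate

When there are many more products than features, fewer than $\sqrt k$ questions suffice. For real $n>1$, let $\mu(n,d)$ be the unique solution in $(0,d)$ of
$$(1-\mu/d)^{-\mu/2}=n .$$
Then $\mu(n,d)\asymp\min\{d,\sqrt{d\log n}\}$. If $\log n=o(d)$, then $\mu(n,d)\sim\sqrt{2d\log n}$. If $(\log n)/d\to\lambda\in(0,\infty)$, then $\mu/d$ tends to the point at which the decreasing function
$$\psi_\lambda(\gamma)=(1-\gamma)\,e^{2\lambda/\gamma},\qquad 0<\gamma<1,$$
equals one.

**Proposition 1 (Universal Questionnaires).** *Let $n,d\to\infty$. There are random questionnaires, whose directions do not depend on $S$, with the following guarantees uniformly over $\theta$ and over sets $S\subset\mathbb R^d$ of at most $n$ products.*

*(i) If $\log n=o(d)$ and $a>1$, then $(a+o(1))\sqrt{2d\log n}$ questions replace $S$.*

*(ii) If $(\log n)/d\to\lambda\in(0,\infty)$, $\gamma\in(0,1)$, and $\delta>0$, then $(\gamma+3\delta+o(1))d$ questions give a product with*
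$$\mathbb E\|\hat x-\theta\|^2\le(\psi_\lambda(\gamma)+o(1))\operatorname{dist}^2(\theta,S).$$

The matching obstruction is a market of $k$ randomly placed Gaussian niches.

**Proposition 2 (Least Favorable Markets).** *Let $d\to\infty$ and $k/d\to\infty$.*

*(i) If $\log k=o(d)$ and $0<a<1$, then eventually $M(k,d)>a\sqrt{2d\log(k/d)}$ and $M_{\rm fix}(k,d)>a\sqrt{2d\log k}$.*

*(ii) If $(\log k)/d\to\lambda\in(0,\infty)$ and $m/d\to\gamma\in(0,1)$, then*
$$\liminf\ \sup_{P:\,\mathcal D_k(P)>0}\frac{\mathcal L^0_P(m,1)}{\mathcal D_k(P)}\ge\psi_\lambda(\gamma).$$

These propositions combine into our main result.

**Theorem 2 (Exchange Rate Between Questions and Products).**

*(i) **Exact rate.** As $d\to\infty$ and $k/d\to\infty$,*
$$M(k,d)\sim\mu(k/d,\,d),\qquad M_{\rm fix}(k,d)\sim\mu(k,d).$$

*(ii) **All parameters.** For all $k\ge2$ and $d\ge1$, with $D=\min\{d,k-1\}$,*
$$M(k,d)\asymp\min\Big\{D,\sqrt{D\log(2k/D)}\Big\},\qquad M_{\rm fix}(k,d)\asymp\min\Big\{D,\sqrt{D\log k}\Big\}.$$

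*(iii) **Worst-case loss ratio.** In the regime of Proposition 2(ii),*
$$\sup_{P:\,\mathcal D_k(P)>0}\frac{\mathcal L^0_P(m,1)}{\mathcal D_k(P)}=\Big(1-\frac md\Big)k^{2/m}+o(1).$$

### 4.3. What a Question Is Worth

Under a standard Gaussian prior, $m$ exact answers leave loss $d-m$, while $k$ products leave at least $dk^{-2/d}$. Matching $m$ questions therefore takes at least $(1-m/d)^{-d/2}\ge e^{m/2}$ products. This is the exponential advantage found by Cao and Hu (2026).

Theorem 2 shows how much of that advantage holds for all priors: the exponent $d/2$ becomes $m/2$. Until $m$ reaches order $\sqrt d$, the agent can count on replacing only order $m^2$ products. Beyond that point, $\log(k/d)$ grows like $m^2/(2d)$ as long as $m=o(d)$. The guaranteed rate is exponential in $m$ only when $m$ is proportional to $d$.

The theorem also measures the value of conversation. For $k\le d$, a questionnaire needs order $\sqrt{\log k}$ times as many questions as an adaptive policy. For $k=d^c$ with $c>1$, the ratio tends to $\sqrt{c/(c-1)}$. For superpolynomial $k$, it tends to one.

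## 5. Beyond Exact Answers

### 5.1. Noisy Answers

With noise, exact replacement is impossible, since a prior on $k$ points has $\mathcal D_k(P)=0$. We therefore consider the worst-case cost of giving up the assortment,
$$\mathcal R^\sigma(m)=\sup_P\big[\mathcal L^\sigma_P(m,1)-\mathcal D_k(P)\big].$$

**Theorem 3 (Phase Transition Under Noise).** *Let $\sigma>0$ and $M=M(k,d)$.*

*(i) If $m<M$, then $\mathcal R^\sigma(m)=\infty$.*

*(ii) If $m\ge M$, then $\mathcal R^\sigma(m)\le4\sigma^2M^2/m$.*

*(iii) If $d\ge k\ge4$ and $m\ge M$, then $\mathcal R^\sigma(m)\asymp\sigma^2k/m$.*

The replacement number is thus the relevant threshold at every noise level. Above it, the cost does not depend on how dispersed the market is. Applying part (ii) to the posterior after an earlier conversation of length $m_0$ gives a substitution inequality for every prior:
$$\mathcal L_P^\sigma(m_0+m,1)\le\mathcal L_P^\sigma(m_0,k)+4\sigma^2M^2/m\qquad(m\ge M).$$

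### 5.2. Pairwise Comparisons

An exact real answer can carry unlimited information, so one might suspect that it drives Theorem 1. One bit per question is in fact enough.

**Theorem 4 (Square-Root Law for Comparisons).** *There is an absolute constant $C$ such that, in any dimension, every assortment of $k$ products can be replaced by a policy that never makes more than $C\sqrt k$ comparisons. Hence $\max_dM_{\rm cmp}(k,d)\asymp\sqrt k$.*

No bound on the location of the customer or on the spread of the products is required. Fixing the agent's randomness gives a statement about tree-structured quantization.

**Corollary 1 (Shallow Trees Match $k$-Means).** *Every distribution with finite second moment admits a binary tree of hyperplane cuts, of depth at most $C\sqrt k$ and with one point at each leaf, whose mean squared error is at most the optimal $k$-means cost. The order $\sqrt k$ cannot be improved.*

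## 6. Conclusion

Questions substitute for products under every prior, and the dimension-free exchange rate is quadratic. Two limitations suggest further work.

First, we have the sharp constant only when $k/d\to\infty$. For $d\ge k$, the coefficient of $\sqrt k$ lies asymptotically between $0.70$ and $3.42$. We also make no claim that the policy of Proposition 1(ii) is computationally efficient.

Second, our policies use the model's continuous product space, since they recommend corrected blends of the original products. It would be useful to know how dense a finite catalog must be for the square-root law to hold approximately.

## Appendix: Proofs

### A. Conventions and Tools

We write $\Pi_V$ for orthogonal projection onto $V$, and $\rho=\operatorname{dist}(\theta,S)$. A Gaussian matrix has independent $N(0,1)$ entries. With exact answers, questions need not have unit length.

If $S$ lies in an affine subspace $F$, the agent may keep its questions parallel to $F$ and its products in $F$. Both losses then contain the same term $\operatorname{dist}^2(\theta,F)$, so we may assume $\theta\in F$. In particular, $1\le M\le M_{\rm fix}\le\min\{d,k-1\}$. Both numbers are nondecreasing in $k$. They are nondecreasing in $d$ too, since a prior can be supported on a subspace.

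For a fixed prior and exact answers, it suffices to consider deterministic policies with exactly $m\le d$ orthonormal questions. Let $V$ be their span. Induction on the rounds gives the following fact.

**(G)** If $\theta=x+g$ with $x$ fixed and $g$ standard Gaussian, then the $\langle y_t,g\rangle$ are independent $N(0,1)$ variables. Given the answers, $\Pi_{V^\perp}g$ is standard Gaussian on $V^\perp$.

We use three standard results. For the first two see Vershynin (2018), and for the third see Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1).

**(T1) Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $a\times b$ Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$. For $0<\varepsilon<1$, a $\chi^2_b$ variable is within a factor $1\pm\varepsilon$ of its mean except with probability $2e^{-cb\varepsilon^2}$. So is the squared projection of a fixed vector onto a uniformly random $b$-dimensional subspace.

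**(T2) Sudakov's inequality.** A compact set $Z$ with $w=\mathbb E\max_{z\in Z}\langle g,z\rangle$ has an $\varepsilon$-net of size at most $\exp(Cw^2/\varepsilon^2)$.

**(T3) Relative deviations.** Let $F_k$ be the empirical law of $k$ independent draws from $F$. With probability at least $1/2$, every set $E$ in a class of VC dimension $v$ satisfies
$$F(E)-F_k(E)\le2\sqrt{F(E)\,(v\log(2k+1)+\log8)/k}.$$

Our lower bounds use *niche priors* $\theta=x_J+g$, where $J$ is uniform on $\{1,\dots,k\}$ and $g$ is an independent standard Gaussian vector. For these priors, $\mathcal D_k(P)\le d$. With $W=V+\mathbb R\hat x$, fact (G) gives
$$\mathbb E\|\hat x-\theta\|^2\ge d-m+\mathbb E\|\Pi_{V^\perp}(x_J-\hat x)\|^2\ge d-m+\mathbb E\operatorname{dist}^2(x_J,W).\tag{1}$$

### B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Work in the affine hull of $S$, of dimension $D\le n-1$, and put $m=1+\lceil\sqrt D\rceil$. If $m\ge D$, learn $\theta$ exactly. Otherwise $3\le m<D$. Measure $\theta$ on a uniformly random $m$-dimensional subspace $V$, and write $\Pi=\Pi_V$.

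Cover $S$ by $\lceil n/2\rceil$ lines. On each line find the point $x'$ minimizing $\|\Pi(\theta-x')\|$, and put $x'+\Pi(\theta-x')$ in $S'$.

Consider a line through the customer's favorite product, with unit direction $h$. Write $\theta=x+\xi$ with $x$ on the line and $\xi\perp h$, so that $\|\xi\|\le\rho$. Then $x'=x+th$ with $t=\langle\Pi h,\xi\rangle/\|\Pi h\|^2$. The new product has loss
$$\|(I-\Pi)(\xi-th)\|^2=\|\xi\|^2+t^2-\|\Pi(\xi-th)\|^2 .$$

The vector $\Pi(\xi-th)$ is the projection of $\xi$ onto $V\cap h^\perp$, which is a uniform $(m-1)$-dimensional subspace of $h^\perp$. Its expected squared norm is $\|\xi\|^2(m-1)/(D-1)$.

Next, $\Pi h=Bh+\sqrt{B(1-B)}\,\omega$, where $B\sim\mathrm{Beta}(m/2,(D-m)/2)$ and $\omega$ is an independent uniform unit vector in $h^\perp$. Thus $t^2=\langle\omega,\xi\rangle^2(1-B)/B$, and $\mathbb E[(1-B)/B]=(D-m)/(m-2)$. The expected loss is therefore
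$$\|\xi\|^2\left[1+\frac1{D-1}\Big(\frac{D-m}{m-2}-(m-1)\Big)\right].$$
The bracket is at most one when $D\le(m-1)^2+1$, which holds by the choice of $m$. ∎

**Proof of Theorem 1.** For (i), apply Lemma 1 repeatedly with fresh randomness. Before stage $i=0,\dots,\lceil\log_2k\rceil-1$, at most $\lceil k/2^i\rceil$ products remain. That stage costs at most $2+\sqrt{k/2^i}$ questions. Summing gives the bound.

For (ii), take $d=k$ and $m=M(k,k)$. Use the niche prior with $x_j=Re_j$ and $R^2=k/m$. Let $P_j$ be the law of the answers given $J=j$, and let $Q$ be their law when $\theta=g$. The chain rule gives
$$\frac1k\sum_j\mathrm{KL}(Q\|P_j)=\frac{R^2}{2k}\,\mathbb E_Q\sum_{t,j}\langle y_t,e_j\rangle^2=\frac12 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_j$ and $Q$ is at most $1/2$.

The numbers $\|\Pi_We_j\|^2$ lie in $[0,1]$ and sum to at most $m+1$. Hence $\mathbb E\|\Pi_We_J\|^2\le1/2+(m+1)/k$. By (1), every policy has loss at least
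$$k-m+\frac k{2m}-\frac{m+1}m .$$
By the definition of $M$, this is at most $k$. So $k\le2(m^2+m+1)\le2(m+1)^2$. ∎

### C. Proof of Proposition 1

**Lemma 2 (Selection).** *Let $|S|\le n$, let $A$ be a $p\times d$ Gaussian matrix, and let $x_0\in S$ minimize $\|A(x-\theta)\|$. As $p\to\infty$, we have $\mathbb E\|x_0-\theta\|^2\le(1+o(1))\rho^2$ if $\log n=o(p)$, and $\mathbb E\|x_0-\theta\|^2=O(\rho^2)$ if $\log n=O(p)$.*

*Proof.* If $\rho=0$, then $x_0=\theta$ almost surely. Otherwise put $U_x=\|A(x-\theta)\|^2/(p\|x-\theta\|^2)$, a $\chi_p^2/p$ variable. If $x^\circ$ is the favorite product, then $\|x_0-\theta\|^2\le\rho^2\,U_{x^\circ}\max_xU_x^{-1}$.

For an integer $2\le t<p/2$, we have $\mathbb EU_x^{-t}=p^t/\prod_{i=1}^t(p-2i)\le(1-2t/p)^{-t}$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|x_0-\theta\|^2\le\rho^2\sqrt{1+2/p}\;\frac{n^{1/t}}{1-2t/p}.$$
Take $\log n\ll t\ll p$ in the first case and $t=\lfloor p/4\rfloor$ in the second. ∎

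**The pilot.** Both questionnaires begin with $2p$ questions. The first $p$ select $x_0$ as in Lemma 2. Put $v=\theta-x_0$. A second Gaussian matrix $A'$ gives the scale estimate $r=\|A'v\|/\sqrt p$. If $r=0$, recommend $x_0$. This settles the case $\rho=0$, so assume $\rho>0$ from now on.

Let $S_0=\{x\in S:\|x-x_0\|\le4r\}$. Let $x_*$ be its closest point to $\theta$, and put $\rho_0=\|x_*-\theta\|\le\|v\|$. Then
$$\mathbb Er^2=\mathbb E\|v\|^2,\qquad \mathbb E(r-\|v\|)^2\le\frac2p\,\mathbb E\|v\|^2,\qquad\mathbb E\rho_0^2\le\rho^2+\frac8p\,\mathbb E\|v\|^2.\tag{2}$$
The second bound follows from $(\sqrt U-1)^2\le(U-1)^2$. For the third, note that the favorite product is within $2\|v\|$ of $x_0$. It belongs to $S_0$ unless $r<\|v\|/2$, which has probability at most $8/p$ given $x_0$.

**Lemma 3 (Blending).** *Let $|S_0|\le n$, $\tau>0$, and $0<\nu<1/2$. There is a randomized map $Y\mapsto\bar x\in\operatorname{conv}S_0$ such that, for all $\vartheta\in\mathbb R^d$ and $x\in S_0$, if $Y\sim N(\vartheta,\tau^2I)$ then*
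$$\mathbb E\Big[\|\bar x-\vartheta\|^2-\|x-\vartheta\|^2+\nu\|\bar x-x\|^2-\frac{2\tau^2\log n}{1-2\nu}\Big]_+\le\frac{2\tau^2}\nu .$$

*Proof.* Add to $tY$ an independent Brownian bridge scaled by $\tau$. This gives a process $Y_t=t\vartheta+\tau B_t$ on $[0,1]$, with $B$ a standard Brownian motion. Put $\eta=(1-2\nu)/\tau^2$. Starting from uniform weights on $S_0$, solve
$$dw_x=\eta\,w_x\langle x-c_t,\,dY_t-c_t\,dt\rangle,\qquad c_t=\sum_xw_x(t)\,x .$$
The coefficients are polynomial, and the weights stay positive with sum one. So there is a unique strong solution on $[0,1]$. Set $\bar x=\int_0^1c_t\,dt$.

Fix $x$ and write $\Delta_t=x-c_t$. By Itô's formula,
$$\log n\ge\log\frac{w_x(1)}{w_x(0)}=\eta\!\int\!\langle\Delta_t,\vartheta-c_t\rangle dt+\eta\tau\!\int\!\langle\Delta_t,dB_t\rangle-\frac{\eta^2\tau^2}2\!\int\!\|\Delta_t\|^2dt .$$
Since $2\langle\Delta_t,\vartheta-c_t\rangle=\|c_t-\vartheta\|^2-\|x-\vartheta\|^2+\|\Delta_t\|^2$, this rearranges to
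$$\int\big(\|c_t-\vartheta\|^2-\|x-\vartheta\|^2+\nu\|\Delta_t\|^2\big)dt\le\frac{2\log n}\eta+\zeta,$$
where $\zeta=-2\tau\int\langle\Delta_t,dB_t\rangle-\nu\int\|\Delta_t\|^2dt$. The variable $\exp(\nu\zeta/(2\tau^2))$ is a stochastic exponential, so its mean is at most one. Hence $\mathbb E\zeta_+\le2\tau^2/\nu$. Jensen's inequality in $t$ completes the proof. ∎

**Proof of part (i).** Put $m=\lceil a\sqrt{2d\log n}\rceil$ and $\gamma=m/d\to0$. Fix $\nu$ so small that $\beta=1/(a^2(1-2\nu))<1$. Choose $p$ with $\max\{\log n,\,m/\log n\}\ll p\ll m$. Then $1/p=o(\gamma)$, and $\mathbb E\|v\|^2\le(1+o(1))\rho^2$ by Lemma 2.

*Step 1: an almost Gaussian observation.* Ask the rows of an $(m+1)\times d$ Gaussian matrix $G$. Set
$$\tau=r/\sqrt m,\qquad Y=x_0+\tau\,G^\top Gv/\|Gv\| .$$
Condition on the pilot and put $\omega=v/\|v\|$. Then $Y=x_0+\tau(\chi\omega+g_\perp)$. Here $\chi$ has the chi distribution with $m+1$ degrees of freedom, and $g_\perp$ is an independent standard Gaussian vector in $\omega^\perp$.

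The density $f$ of $\chi$ has mode $\sqrt m$, and $(\log f)''(u)=-1-m/u^2$. This derivative is at least $-2$ to the right of the mode, so $f(\sqrt m)\le2/\sqrt\pi$. It is at most $-1$ everywhere, so $f$ is at most three times the $N(\sqrt m,1)$ density. The law of $Y$ is therefore at most three times $N(\vartheta,\tau^2I)$, where $\vartheta=x_0+r\omega$.

*Step 2: blending.* Compute $\bar x$ from $Y$ by Lemma 3. The lemma bounds the mean of a nonnegative variable, so it holds here with $6\tau^2/\nu$ on the right.

Replacing $\vartheta$ by $\theta$ changes $\|\bar x-\vartheta\|^2-\|x_*-\vartheta\|^2$ by
$$2\langle\bar x-x_*,\vartheta-\theta\rangle\le\nu\|\bar x-x_*\|^2+(r-\|v\|)^2/\nu .$$
Using (2) and $(2\log n)/m\le\gamma/a^2$, we obtain
$$\mathbb E\|\bar x-\theta\|^2\le\mathbb E\Big[\rho_0^2+\frac{2\tau^2\log n}{1-2\nu}+\frac{6\tau^2+(r-\|v\|)^2}\nu\Big]\le(1+\beta\gamma+o(\gamma))\rho^2 .$$

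*Step 3: correcting.* Recommend $\hat x=(1-\gamma)\bar x+\gamma Y$. Let $e=Y-\theta=(\tau\chi-\|v\|)\omega+\tau g_\perp$. By (2), $\mathbb E(\tau\chi-\|v\|)^2=o(\rho^2)$. Consequently $\mathbb E\|e\|^2\le(1+o(1))\rho^2/\gamma$.

Since $v\perp g_\perp$ and $\bar x\in\operatorname{conv}S_0$,
$$\langle\bar x-\theta,e\rangle\le(4r+\|v\|)\,\big|\tau\chi-\|v\|\big|+\tau\max_{x\in S_0}\langle x-x_0,g_\perp\rangle .$$
The last term has conditional mean at most $4r^2\sqrt{2(\log n)/m}$. So the right side has mean $o(\rho^2)$. Expanding the square gives
$$\frac{\mathbb E\|\hat x-\theta\|^2}{\rho^2}\le(1-\gamma)^2(1+\beta\gamma)+\gamma+o(\gamma)=1-(1-\beta)\gamma+o(\gamma).$$
This is eventually less than one. The questionnaire has $2p+m+1\sim m$ questions. ∎

**Proof of part (ii).** Run the pilot with $p=\lceil\delta d\rceil$, so that $\mathbb E\|v\|^2=O(\rho^2)$. Put $b=\lfloor\sqrt{\gamma d}\rfloor$ and $q=n^{-1/b}$.

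*Step 1: elimination.* Ask $b$ blocks of $b$ questions. Start from $H_1=\mathbb R^d$. The matrix $G_s$ of block $s$ has independent standard Gaussian rows in $H_s$, and $H_{s+1}=H_s\cap\ker G_s$. These directions do not depend on the answers. Write $\Pi_s=\Pi_{H_s}$ and $d_s=\dim H_s$, so that $d_{b+1}/d\to1-\gamma$.

Let $S_s$ consist of the $\lceil q|S_{s-1}|\rceil$ points of $S_{s-1}$ with the smallest scores $\|G_s(x-\theta)\|$. For large $d$, we have $|S_b|\le1+1/(1-q)\le3$.

*Step 2: a short list.* Let $Z_s$ be the convex hull of the centroids of all subsets of $S_{s-1}$ with at least $q|S_{s-1}|/2$ elements. By Jensen's inequality, every $z\in Z_s$ satisfies
$$e^{t\langle g,z-x_0\rangle}\le\frac2{q|S_{s-1}|}\sum_{x\in S_{s-1}}e^{t\langle g,x-x_0\rangle}.$$
Taking expectations over a standard Gaussian $g$ and optimizing $t$ gives $\mathbb E\max_{Z_s}\langle g,z\rangle\le4r\sqrt{2\log(2/q)}$. By (T2), $Z_s$ has an $rd^{-1/8}$-net of size $\exp(O(d^{3/4}))$.

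The agent can compute $\Phi(x)=x+(I-\Pi_{b+1})(\theta-x)$, whose distance from $\theta$ is $\|\Pi_{b+1}(x-\theta)\|$. Let $\mathcal C$ consist of $x_0$ and the images under $\Phi$ of $S_b$ and of all the nets. Then $\log|\mathcal C|=o(d)$.

By Lemma 2, a further $p$ questions select from $\mathcal C$ at the cost of a factor $1+o(1)$. It remains to prove
$$\mathbb E\operatorname{dist}^2(\theta,\mathcal C)\le(\psi_\lambda(\gamma)+o(1))\rho^2.\tag{3}$$

*Step 3: few products have small scores.* Condition on everything before block $s$. Let $c_s\in Z_s$ minimize $\|\Pi_s(c-\theta)\|$, and put $h_s=\Pi_s(c_s-\theta)$. Suppose $h_s\ne0$.

By convexity, $\langle z-\theta,h_s\rangle\ge\|h_s\|^2$ for all $z\in Z_s$. Fewer than $q|S_{s-1}|/2$ points of $S_{s-1}$ violate this inequality. Otherwise their centroid would lie in $Z_s$ and violate it too.

Every other point $x$ has $\Pi_s(x-\theta)=\alpha h_s+u$ with $\alpha\ge1$ and $u\perp h_s$. Given $G_sh_s$, the vector $G_su$ is rotationally symmetric. For $\kappa<1$, a score of at most $\kappa\|G_sh_s\|$ requires $G_su$ to be nonzero and within angle $\arcsin\kappa$ of $-G_sh_s$. Such a spherical cap has measure at most $\kappa^{b-1}$.

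Choose $\kappa^{b-1}=q/b^2$, so that $\kappa\to e^{-\lambda/\gamma}$. By Markov's inequality and a union bound, the following holds with probability at least $1-2/b$: for every $s$ with $h_s\neq0$, fewer than $q|S_{s-1}|$ points have score at most $\kappa\|G_sh_s\|$. On this event, if $x_*$ is eliminated in block $s$, then
$$\kappa\|G_sh_s\|\le\|G_s(x_*-\theta)\|.\tag{4}$$
Inequality (4) is trivial when $h_s=0$.

*Step 4: the list contains a good product.* Given the pilot, apply (T1) with $\varepsilon=d^{-1/8}$. With probability $1-o(1)$, the following relations hold for all $s$, up to factors $1\pm\varepsilon$:
$$\|G_sh_s\|^2\approx b\|h_s\|^2,\qquad\|G_s(x_*-\theta)\|^2\approx b\|\Pi_s(x_*-\theta)\|^2,$$
$$\|\Pi_s(x_*-\theta)\|^2\approx\frac{d_s}d\rho_0^2,\qquad\|\Pi_{b+1}h_s\|^2\approx\frac{d_{b+1}}{d_s}\|h_s\|^2 .$$
If $x_*$ is eliminated in block $s$, these relations and (4) give
$$\|\Phi(c_s)-\theta\|^2=\|\Pi_{b+1}h_s\|^2\le(1+o(1))(1-\gamma)\kappa^{-2}\rho_0^2 .$$
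If $x_*$ is never eliminated, the third relation at $s=b+1$ gives the same bound for $\Phi(x_*)$.

Thus, with conditional probability $1-o(1)$,
$$\operatorname{dist}(\theta,\mathcal C)\le\big(\sqrt{\psi_\lambda(\gamma)}+o(1)\big)\rho_0+rd^{-1/8}.$$
On the remaining event the distance is at most $\|v\|$. Taking expectations and using (2) proves (3). ∎

### D. Proof of Proposition 2

**Part (i).** Let $\Lambda=\log(k/d)$ for adaptive policies and $\Lambda=\log k$ for questionnaires. Put $\mu_0=\sqrt{2d\Lambda}$ and $m=\lfloor a\mu_0\rfloor$. Then $\log k=o(m)$ and $m=o(d)$. Fix $0<\delta<1-a$, which ensures $(1+\delta)a<1$.

*Step 1: the niches.* There are vectors $g_1,\dots,g_k$ with $\min_j\|g_j\|^2\ge(1-o(1))d$ such that, for every index set $I$ and every subspace $U$,
$$\Big(\sum_{j\in I}\|\Pi_Ug_j\|^2\Big)^{1/2}\le\sqrt{\dim U}\,\big(\sqrt d+\sqrt{|I|}\big)+3\sqrt{|I|\log k}.\tag{5}$$
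To see this, draw them as independent standard Gaussian vectors. For fixed $I$ and $\dim U$, the supremum of the left side over $U$ is 1-Lipschitz. Its mean is at most the first term on the right. By (T1), inequality (5) fails with probability at most $d\sum_{i\ge1}k^ik^{-4.5i}=o(1)$. The bound on the norms also follows from (T1).

Say that $U$ *exposes* $j$ if $\|\Pi_Ug_j\|^2>(1+\delta)m$. For large $d$, inequality (5) has two consequences:

- A subspace of dimension at most $m+1$ exposes at most $C_\delta d$ indices.
- If $\dim U\le1$, at most $C_\delta$ indices have $\|\Pi_Ug_j\|^2>\delta d$.

Use the niche prior with $x_j=\sqrt{\mu_0/d}\,g_j$, and define $P_j$ and $Q$ as in Appendix B.

*Step 2: change of measure.* Put $\iota=(1+\delta)a\Lambda$. Suppose each event $E_j$ is determined by the answers up to a stopping time $T_j$ with $\sum_{t\le T_j}\langle y_t,x_j\rangle^2\le2\iota$. Suppose also that at most $N$ of these events occur on any transcript.

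Let $L_j$ be the likelihood ratio of $P_j$ to $Q$, stopped at $T_j$. For $u>1$, the variable $L_j^u$ is a mean-one exponential martingale times a factor of at most $e^{u(u-1)\iota}$. Hölder's and Jensen's inequalities give
$$\frac1k\sum_jP_j(E_j)\le e^{(u-1)\iota}(N/k)^{1-1/u}.\tag{6}$$
Fix $u>1$ with $u(1+\delta)a<1$. If $\log(k/N)\ge\Lambda-O(1)$, the right side tends to zero.

*Step 3: adaptive policies.* Let $E_j$ be the event that $W=V+\mathbb R\hat x$ exposes $j$. Let $T_j$ be the largest $t\le m$ for which $\operatorname{span}(y_1,\dots,y_t)$ does not expose $j$. This is a stopping time, because $y_{t+1}$ is determined by the first $t$ answers.

The event $E_j$ is determined at $T_j$, since it necessarily occurs when $T_j<m$. Also, $\sum_{t\le T_j}\langle y_t,x_j\rangle^2\le(\mu_0/d)(1+\delta)m\le2\iota$. So (6) applies with $N=C_\delta d$, and $W$ exposes $J$ with probability $o(1)$.

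*Step 4: questionnaires.* Now $V$ is fixed, and it exposes $J$ with probability at most $C_\delta d/k=o(1)$. For exposed $j$, take $T_j=0$ and $E_j=\emptyset$. For other $j$, take $T_j=m$ and $E_j=\{\|\Pi_{W\cap V^\perp}g_j\|^2>\delta d\}$. Then (6) applies with $N=C_\delta$.

In both cases, $\|\Pi_Wg_J\|^2\le(\delta+o(1))d$ with probability $1-o(1)$, uniformly over policies. By (1), the loss is at least $d-a\mu_0+(1-\delta-o(1))\mu_0$. This exceeds $d$ for large $d$. ∎

**Part (ii).** Fix $1<K<e^{2\lambda/\gamma}$, and choose $\beta$ with $\frac\gamma2\log K<\beta<\lambda$. Let $F=N(0,(K-1)I_d)$.

Positivity sets of polynomials of degree at most two form a class of VC dimension at most $(d+1)^2$. By (T3) and the inequality of arithmetic and geometric means, there are points $x_1,\dots,x_k$ whose empirical law satisfies
$$F_k(E)\ge(1-1/d)F(E)-\varepsilon,\qquad\varepsilon=O(d^3(\log k)/k),\tag{7}$$
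for every set $E$ in this class. Use the corresponding niche prior. Applying (7) to the complement of a ball shows that $\|\theta\|^2\ge(K-o(1))d$ with probability $1-o(1)$.

Given a policy, append one orthonormal question so that the span of all $p=m+1$ questions contains $\hat x$. Let $z\in\mathbb R^p$ be the vector of answers. The loss is then at least $\|\theta\|^2-\|z\|^2$.

Let $A_z$ be the matrix of questions asked along the transcript $z$, and let $\phi_s$ be the $N(0,sI_p)$ density. By (G), the density of $z$ is
$$f(z)=\int\phi_1(z-A_zx)\,F_k(dx).$$
For fixed $z$, truncate the integrand at $e^{\beta d}\phi_K(z)$. Its superlevel sets belong to our class. Integrating (7) over the levels gives
$$f(z)\ge(1-1/d)\bar f(z)-\varepsilon e^{\beta d}\phi_K(z),\qquad\bar f(z)=\mathbb E\min\{\phi_1(z-X),\,e^{\beta d}\phi_K(z)\},$$
where $X\sim N(0,(K-1)I_p)$. The function $\bar f$ does not depend on the policy, because $A_z$ has orthonormal rows.

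We have $\bar f\le\phi_K$ and $\varepsilon e^{\beta d}\to0$. For an independent $g'\sim N(0,I_p)$,
$$\int\bar f\ge\mathbb P\big(\phi_1(g')\le e^{\beta d}\phi_K(X+g')\big)\to1,$$
since $d^{-1}\log[\phi_1(g')/\phi_K(X+g')]\to\frac\gamma2\log K$ in probability. Hence the total variation distance between $f$ and $\phi_K$ tends to zero, uniformly over policies.

It follows that $\|z\|^2\le(K\gamma+o(1))d$ with probability $1-o(1)$. The expected loss is therefore at least $(K(1-\gamma)-o(1))d$. Since $0<\mathcal D_k(P)\le d$, letting $K\uparrow e^{2\lambda/\gamma}$ completes the proof. ∎

### E. Proof of Theorem 2

**Part (i).** We first show that, as $n,d\to\infty$, a questionnaire of length $(1+o(1))\mu(n,d)$ replaces every set of $n$ products, with directions independent of the set. By passing to subsequences, assume $(\log n)/d\to\lambda\in[0,\infty]$.

- For $\lambda=0$, use Proposition 1(i) with $a\downarrow1$.
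- For $0<\lambda<\infty$, use Proposition 1(ii) with $\delta\downarrow0$ and $\gamma$ decreasing to the root of $\psi_\lambda=1$.
- For $\lambda=\infty$, we have $\mu\sim d$, and $d$ questions reveal $\theta$.

Taking $n=k$ gives the upper bound for $M_{\rm fix}$.

For the adaptive bound, split $S$ into at most $d$ groups of at most $n=\lceil k/d\rceil$ products. One questionnaire serves all groups and produces one product per group. The group containing the customer's favorite shows that the expected loss has not increased. Theorem 1 replaces the resulting products with $O(\sqrt d)=o(\mu(k/d,d))$ further questions.

The lower bounds follow from Proposition 2(i) when $\lambda=0$ and from Proposition 2(ii) when $0<\lambda<\infty$. When $\lambda=\infty$ they follow by monotonicity in $k$, because the root of $\psi_\lambda=1$ tends to one as $\lambda\to\infty$.

**Part (ii).** The asymptotic bounds just proved hold within a factor of two once the relevant parameters are at least an absolute integer $C_0\ge2$. These parameters are $n$ and $d$ for the upper bounds, and $d$ and $k/d$ for the lower bounds.

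For the upper bounds, restrict to an affine subspace of dimension $D$ containing $S$. If $D<C_0$, use $D$ questions. Otherwise $M_{\rm fix}\le2\mu(k,D)$, and the grouping argument gives
$$M\le2\mu\big(\max\{C_0,\lceil k/D\rceil\},D\big)+O(\sqrt D).$$

For the lower bounds, use dimension $d'=\min\{d,\lfloor k/C_0\rfloor\}$. If $d'\ge C_0$, then $d'\asymp D$ and $\log(k/d')\asymp\log(2k/D)$, so monotonicity in $d$ gives the claim. Otherwise $D$ is bounded, and $M\ge1$ suffices.

**Part (iii).** The lower bound is Proposition 2(ii). For the upper bound, apply Proposition 1(ii) with $\gamma-4\delta$ in place of $\gamma$ and let $\delta\downarrow0$. ∎

### F. Proof of Theorem 3

**Part (i).** Some prior has $\mathcal L_P^0(m,1)>\mathcal D_k(P)$. Dilating it makes the gap arbitrarily large. Also $\mathcal L^\sigma_P\ge\mathcal L_P^0$, because an agent with exact answers can add noise itself.

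**Part (ii).** Averaging $\lfloor m/M\rfloor$ repetitions gives $M$ questions with noise variance $s^2\le2\sigma^2M/m$. Let $P'$ be the law of $\theta'=\theta+sg$, with $g$ an independent standard Gaussian vector. Then $\mathcal D_k(P')\le\mathcal D_k(P)+ds^2$.

Take a deterministic policy for $P'$ with $M$ exact orthonormal questions and loss at most $\mathcal D_k(P')+\varepsilon$. We may assume $\Pi_V\hat x=\Pi_V\theta'$. By (G), running this policy on noisy answers about $\theta$ gives the same joint law of $(\theta,\hat x)$ as running it on exact answers about $\theta'$.

Write $\ell=\mathbb E\|\Pi_{V^\perp}(\hat x-\theta)\|^2$. Fact (G) also gives
$$\mathbb E\|\hat x-\theta'\|^2=\ell+(d-M)s^2,\qquad\mathbb E\|\hat x-\theta\|^2=\ell+Ms^2 .$$
Hence $\mathbb E\|\hat x-\theta\|^2\le\mathcal D_k(P)+2Ms^2+\varepsilon$. Let $\varepsilon\downarrow0$.

**Part (iii).** The upper bound follows from (ii) and Theorem 1. For the lower bound, take $\theta=Re_J$ with $R^2=\sigma^2k/m$, so that $\mathcal D_k(P)=0$. Repeat the Pinsker argument of Appendix B, with $Q$ the law under $\theta=0$ and $W=\mathbb R\hat x$. It gives loss at least $R^2(1/2-1/k)\ge\sigma^2k/(4m)$. ∎

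### G. Proofs of Theorem 4 and Corollary 1

One exact question simulates a comparison, so the lower bounds follow from Theorem 1(ii). For the upper bound we prove the following claim.

*For $n$ above an absolute constant and $|S|\le n$, $O(\sqrt n)$ comparisons produce a set $S'$ of at most $\lceil n/2\rceil+1$ products with $\mathbb E\operatorname{dist}^2(\theta,S')\le\rho^2$ for every $\theta$.*

Iterating the claim and finishing with a knockout among boundedly many products proves the theorem. For a fixed prior, some realization of the agent's randomness does at least as well as the average, which proves the corollary.

Work in the affine hull of $S$, identified with $\mathbb R^D$, where $1\le D<n$. Let $x^\circ$ be the favorite product. We use the standard bound $\mathbb P(|\langle u,w\rangle|<\varepsilon\|w\|)\le\varepsilon\sqrt D$ for a uniform unit vector $u$. The agent always performs all five steps below. The cases arise only in the analysis.

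*Step 1: an anchor.* By a union bound, some unit vector $u_0$ satisfies $|\langle u_0,x-x'\rangle|\ge n^{-3}\|x-x'\|$ for all $x,x'\in S$. Binary search finds a point $x_1\in S$ minimizing $|\langle u_0,x-\theta\rangle|$.

Put $v=\theta-x_1$ and $\Delta=\|x^\circ-x_1\|$. Since $|\langle u_0,x^\circ-x_1\rangle|\le2\rho$, the triangle inequality gives
$$\Delta\le2n^3\rho,\qquad\|v\|\le3n^3\rho,\qquad\|v\|^2-\rho^2\le2\Delta\|v\|.\tag{8}$$
Define the grid
$$\Gamma=\{i\,n^{-6}\|x-x_1\|:\ x\in S,\ i\in\mathbb Z,\ |i|\le n^{12}\}.$$
For any $y$, binary search rounds $\langle y,v\rangle$ toward zero in $\Gamma$ using $O(\log n)$ comparisons.

*Step 2: distant customers.* Draw a uniform unit vector $u$, let $t$ be the rounded value of $\langle u,v\rangle$, and put $x_1+tu$ in $S'$. Its loss is at most $\|v\|^2-|t|\,|\langle u,v\rangle|$. This proves the claim if $\Delta=0$.

If $\|v\|\ge n^3\Delta>0$, then with probability at least $1/2$ we have $|\langle u,v\rangle|\ge\|v\|/n$, and hence $|t|\ge n^2\Delta$. The expected improvement over $x_1$ is at least $n\Delta\|v\|/2$, which proves the claim by (8).

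It remains to treat $\|v\|<n^3\Delta$. In this case $\rho>0$. For $\|y\|\le n$, the rounding error in $\langle y,v\rangle$ is at most $n^{-6}\Delta\le2\rho/n^3$.

*Step 3: a pilot.* Obtain rounded answers for the rows of a Gaussian matrix $A$ with $p=O(\log n)$ rows. By (T1), we can choose $p$ so that the following event has probability at least $1-n^{-8}$: all rows have norm at most $n$, and $\|A(x-\theta)\|/\sqrt p$ is within ten percent of $\|x-\theta\|$ for every $x\in S$.

On this event, the rounded answers estimate all these distances within twenty percent. Let $x_0$ have the smallest estimated distance, and let $r$ be twice that estimate. Then $\|\theta-x_0\|\le r\le3\rho$. For now, condition on a matrix $A$ in this event.

*Step 4: one-bit measurements.* Let $w=(\theta-x_0,\,r)\in\mathbb R^{D+1}$, and write $w/\|w\|=(\alpha,\beta)$. Then $\beta\ge1/\sqrt2$ and $\theta=x_0+r\alpha/\beta$.

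For a standard Gaussian vector $a_t\in\mathbb R^{D+1}$, one comparison reveals the sign of $\langle a_t,w\rangle$. The estimate
$$(\hat\alpha,\hat\beta)=\frac{\sqrt{\pi/2}}m\sum_{t=1}^m\operatorname{sign}(\langle a_t,w\rangle)\,a_t$$
has mean $(\alpha,\beta)$ and covariance at most $\frac\pi{2m}I$. Put $Y=x_0+r\hat\alpha/\max\{\hat\beta,1/\sqrt2\}$ and $e=Y-\theta$. For every unit vector $h$,
$$|\langle e,h\rangle|\le r\big(\sqrt2\,|\langle\hat\alpha-\alpha,h\rangle|+2|\hat\beta-\beta|\big).$$
Let $\gamma=n^{-1/2}$. A suitable $m=O(\sqrt n)$ therefore gives $\mathbb E\langle e,h\rangle^2\le\tau^2:=\gamma\rho^2/16$ for all unit $h$.

*Step 5: merging pairs.* Cover $S$ by $\lceil n/2\rceil$ lines. For each line $L$, put $(1-\gamma)\Pi_LY+\gamma Y$ in $S'$.

Consider a line through $x^\circ$, and let $\xi=\theta-\Pi_L\theta$, so that $\|\xi\|\le\rho$. Split $e$ into parts parallel and perpendicular to $L$. The new product has error $e_\parallel-(1-\gamma)\xi+\gamma e_\perp$. Its expected loss is at most
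$$\tau^2+(1-\gamma)^2\rho^2+2\gamma\rho\tau+\gamma^2n\tau^2\le(1-\gamma)\rho^2 .$$

If the event of Step 3 fails, the product from Step 2 still has loss at most $9n^6\rho^2$ by (8). Altogether,
$$\mathbb E\operatorname{dist}^2(\theta,S')\le(1-n^{-1/2}+9n^{-2})\rho^2\le\rho^2 .$$
The five steps use $O(\log^2n+\sqrt n)=O(\sqrt n)$ comparisons. ∎
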